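# From Relative to Absolute Positional Encodings on All Graphs, in Optimal Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph transformer sees the structure of its input through an *absolute positional encoding (APE)* of the nodes or a *relative positional encoding (RPE)* of pairs of nodes. Black et al. (2024) proved that, on a finite set of unfeatured graphs, an equivariant network can convert an RPE into an APE of the same distinguishing power. We give a conversion that works on all graphs at once. It also handles arbitrary node features in $\mathbb R^d$, provided that it may read them, which is unavoidable. The conversion is a single stack of equivariant layers of width $5d+1$ with an analytic sigmoidal activation. It is run to depth $n+2$ on graphs with $n$ nodes, and it outputs $d$ numbers per node. Earlier techniques for real features use order $nd$ numbers. We prove that $d$ is exactly optimal for the adjacency matrix, the shortest-path distance and the resistance distance: every continuous encoding of smaller dimension fails on a pair of trees with at most $8d$ nodes. In general, the width is optimal up to a constant factor and the depth up to a factor $1+o(1)$.

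## 1. Introduction

A transformer treats its input as a multiset of vectors. To run it on a graph, one has to supply the graph structure separately, and there are two standard ways of doing so.

**Absolute positional encodings (APEs)** attach a vector to each node and leave the transformer unchanged. Several learned APEs are made by passing a matrix associated with the graph through an equivariant network (Lim et al., 2023; Huang et al., 2024).

**Relative positional encodings (RPEs)** attach a vector to each pair of nodes and use it to modify attention. The shortest-path and resistance distances are examples (Zhang et al., 2023).

Black et al. (2024) compared the two resulting kinds of graph transformer (GT). They showed that every APE has an equally powerful RPE, on all graphs (their Theorem 3.8). Their converse (Theorem 3.10) uses a second-order equivariant graph network (2-EGN), and it holds only on a *finite set* of *unfeatured* graphs. Their Proposition A.3 lets the network read features, but again only on a finite set. Their Remark 3.11 points out that no universal 2-EGN is known, partly because existing constructions (Maron et al., 2019b) need unbounded width and depth.

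For features from a countable set, such restrictions have been overcome for message passing networks. Width one is enough with an analytic non-polynomial activation (Amir et al., 2023; Bravo et al., 2024), and Rosenbluth and Grohe (2025) give recurrent ReLU networks for bit-string features.

Real features behave differently. The best guarantees we know use embeddings of dimension about $2nd$ (Amir et al., 2023; Dym and Gortler, 2025; Sverdlov et al., 2024). A continuous injective aggregator of $n$ vectors in $\mathbb R^d$ needs dimension at least $nd$ (Joshi et al., 2023), and universal DeepSets need $d(n-1)$ (Syed et al., 2026). So a conversion whose dimension is independent of $n$ cannot be based on injective aggregation.

**Our contributions.** We show that such a conversion exists, and we determine its least possible dimension.

(1) In Section 3, we convert any RPE into an equally powerful encoding of dimension $d$, valid for all graphs and all features in $\mathbb R^d$ (Theorem 3.4). There is no exceptional set of inputs. On unfeatured graphs the result is a one-dimensional APE in the original sense.

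(2) In Section 4.1, we prove that dimension $d-1$ is impossible for the common RPEs. This holds for every continuous encoding, however it is computed (Theorem 4.1).

(3) We deduce that the width of our network is optimal up to a constant factor. We also derive from a theorem of Krebs and Verbitsky (2015) that its depth is asymptotically optimal (Section 4.2).

## 2. Positional Encodings, Transformers, and Equivariant Networks

We follow the definitions of Black et al. (2024). Graphs are finite, nonempty and simple. A ***featured graph*** $(G,X)$ has features $X:V_G\to\mathbb R^d$, where $d\ge1$. An unfeatured graph is the case $d=1$, $X\equiv1$. Double braces denote multisets.

### 2.1. Positional Encodings

An ***RPE*** $\psi$ gives each graph a map $\psi_G:V_G\times V_G\to\mathbb R^k$, with $\psi_G(u,v)=\psi_H(\pi u,\pi v)$ for every isomorphism $\pi:G\to H$. An ***APE*** gives each graph a map $V_G\to\mathbb R^l$ with the analogous property. We allow RPEs that are defined only on connected graphs. There are countably many graphs up to isomorphism, so the set $\operatorname{im}\psi$ of all values of $\psi$ is countable. An RPE is ***diagonally-aware*** if no value occurs both on the diagonal of some graph and off the diagonal of some graph.

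Every APE is constant on the 4-cycle. It therefore cannot separate two arrangements of four distinct features around that cycle, although the adjacency RPE can (Black et al., Example 1). A lossless conversion for featured graphs must read the features.

**Definition 2.1.** A ***feature-aware APE*** $\phi$ of dimension $l$ gives each featured graph a map $\phi_{G,X}:V_G\to\mathbb R^l$ that depends continuously on $X$ and satisfies $\phi_{G,X\circ\pi}=\phi_{H,X}\circ\pi$ for every isomorphism $\pi:G\to H$. The ***tokens*** of $(G,X)$ are the multiset
$$\{\!\{(X(v),\phi_{G,X}(v)):v\in V_G\}\!\}.$$

Restricted to unfeatured graphs, a feature-aware APE is an ordinary APE.

### 2.2. Graph Transformers

A ***$\phi$-APE-GT*** is a transformer applied to the tokens. A ***$\psi$-RPE-GT*** is a transformer applied to the features, with attention matrices
$$f_1(\psi_G)\odot\operatorname{softmax}\big(QK^{\mathsf T}/\sqrt{d_h}+f_2(\psi_G)\big),$$
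where $Q,K$ are the queries and keys, of dimension $d_h$, and $f_1,f_2$ act entrywise. A GT *distinguishes* two featured graphs if its multisets of outputs differ.

The ***$\psi$-WL test***, a variant of the Weisfeiler–Lehman (WL) test, computes the colors
$$\chi^{(0)}(u)=X(u),\qquad \chi^{(t+1)}(u)=\Big(\chi^{(t)}(u),\{\!\{(\chi^{(t)}(v),\psi_G(u,v)):v\in V_G\}\!\}\Big).$$
Two featured graphs are *$\psi$-WL indistinguishable* if their multisets of colors agree for every $t$.

**Fact 2.2** (Black et al., Lemmas 3.1 and 3.6; part (b) builds on Zhang et al., 2023).

(a) Two featured graphs have the same tokens iff no $\phi$-APE-GT distinguishes them.

(b) If $\psi$ is diagonally-aware, two featured graphs are $\psi$-WL indistinguishable iff no $\psi$-RPE-GT distinguishes them.

Part (a) uses only that transformers are permutation equivariant and include the identity map, so it applies to feature-aware APEs.

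We call $\phi$ ***at least as strong as*** $\psi$ if graphs with the same tokens are always $\psi$-WL indistinguishable. We call $\phi$ ***equivalent*** to $\psi$ if the converse also holds.

### 2.3. Equivariant Graph Networks

A ***2-EGN*** (Maron et al., 2019a) alternates equivariant affine maps on tensors in $\mathbb R^{n\times n\times w}$ with an entrywise activation $\sigma$. It ends with an equivariant affine map to $\mathbb R^{n\times l}$. The affine maps are built by mixing channels, transposing, extracting the diagonal, broadcasting, and averaging over rows, columns, the diagonal or all entries. We use averages rather than sums, with coefficients that do not depend on $n$.

The input at position $(u,v)$ is $(\psi_G(u,v),X(u),X(v))$, as in Proposition A.3 of Black et al. The ***depth*** is the number of activation layers, and the ***width*** is the largest number of channels in such a layer. A 2-EGN with a continuous activation defines a feature-aware APE.

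## 3. A Universal Map from RPEs to APEs

This section describes the conversion and states its guarantees. The proofs are in Appendix A.

### 3.1. Generic Activations

We need an activation whose values satisfy few algebraic relations.

**Definition 3.1.** Let $\mathbb F\subset\mathbb R$ be a countable field. An injective function $\sigma:\mathbb R\to(0,1)$ is ***$\mathbb F$-generic*** if every finite set $Z\subset\mathbb R$ satisfies
$$\operatorname{trdeg}_{\mathbb F}\mathbb F\big(Z\cup\sigma(Z)\big)\ge|Z|. \tag{1}$$

This Schanuel-type inequality comes from the model theory of generic and Liouville functions (Zilber, 2002; Koiran, 2003; Wilkie, 2005). Transcendence has been applied to graph networks with discrete features by Khalife and Basu (2023), and through Schanuel's conjecture by Kojelis and Lutz (2026). We need no conjecture, because a random mixture of shifted logistic functions satisfies (1).

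**Lemma 3.2.** *Let $\mathbb F\subset\mathbb R$ be a countable field. Let $\theta_1,\theta_2,\dots$ be independent, with $\theta_r$ uniform on $[0,2^{-r}]$. Almost surely,*
$$\sigma_\theta(z)=\sum_{r\ge1}\frac{\theta_r}{1+re^{-z}}$$
*is analytic, strictly increasing and $\mathbb F$-generic. Almost surely, the sum of the first $m$ terms satisfies (1) for all $Z$ with $|Z|\le m$.*

### 3.2. Main Results

**The network.** Fix an RPE $\psi$ and a feature dimension $d$, and make three choices.

- Choose $a\in\mathbb R^k$ such that $p\mapsto\langle a,p\rangle$ is injective on $\operatorname{im}\psi$.
- Choose $M\in(0,1/d)^{d\times d}$ with entries algebraically independent over $\mathbb Q$.
- Let $\mathbb F$ be the field generated by the entries of $M$ and the numbers $\langle a,p\rangle$ for $p\in\operatorname{im}\psi$. Choose an $\mathbb F$-generic $\sigma$.

Almost every $a$ and $M$ qualify. On a featured graph with $n$ nodes, layer $0$ computes, for $1\le j\le d$,
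$$\alpha_0(u,v)=\sigma\big(\langle a,\psi_G(u,v)\rangle\big),\qquad y_{0,j}(u)=\sigma\Big(X(u)_j-\frac1n\sum_vX(v)_j\Big).$$
We put $h_{0,j}=0$ and write $y_t=(y_{t,1},\dots,y_{t,d})$. Layer $t\ge1$ has biases $b_t=(10d+2)t$ and $b_{t,j,r}=b_t+10(j-1)+2r$ for $1\le r\le5$. It computes
$$
\begin{aligned}
\alpha_t(u,v)&=\sigma\big(b_t+\alpha_{t-1}(u,v)\big),\\
y_{t,j}(u)&=\sigma\big(b_{t,j,5}+y_{t-1,j}(u)\big),\\
h_{t,j}(u)&=\frac1{4n}\sum_{v}\Big(\sigma\big(b_{t,j,1}+h_{t-1,j}(u)\big)+\sigma\big(b_{t,j,2}+(My_{t-1}(u))_j\big)\\
&\qquad\qquad+\sigma\big(b_{t,j,3}+\alpha_{t-1}(u,v)+h_{t-1,j}(v)\big)\\
&\qquad\qquad+\sigma\big(b_{t,j,4}+y_{t-1,j}(u)+h_{t-1,j}(v)\big)\Big).
\end{aligned}\tag{2}
$$
Let $g_T$ be the network that stops after layer $T$ and outputs $(h_{T,1}(u),\dots,h_{T,d}(u))$ at node $u$.

The $5d+1$ values of $\sigma$ in (2), viewed as functions of $(u,v)$, are the channels of layer $t$. Their arguments are affine combinations of entries and broadcast row averages of the previous layer. So $g_T$ is a 2-EGN of width $5d+1$ and depth $T+1$. All layers $t\ge2$ have the same linear part.

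**Mapping RPEs to APEs.** The main step is to compare $g_T$ with the $\psi$-WL test.

**Lemma 3.3.** *Let $\psi$ be any RPE. Two featured graphs with at most $T-1$ nodes have the same tokens under $g_T$ iff they are $\psi$-WL indistinguishable.*

**Theorem 3.4.** *Let $\psi$ be any RPE and let $d\ge1$. There are $a$, $M$ and an analytic, strictly increasing $\sigma$ with the following property. Let $\phi$ be the feature-aware APE of dimension $d$ that applies $g_{n+1}$ to graphs with $n$ nodes. Then $\phi$ is equivalent to $\psi$ on the class of all graphs with features in $\mathbb R^d$.*

*In particular, if $\psi$ is diagonally-aware, then some $\phi$-APE-GT distinguishes two featured graphs iff some $\psi$-RPE-GT distinguishes them.*

The aggregations in (2) are not injective, so different WL colors can collide. The proof counts these collisions. Each one is a linear relation among values of $\sigma$. If the $j$-th feature coordinate takes $\kappa_j$ distinct values, then (1) allows at most $\sum_j(\kappa_j-1)$ independent relations in the entire computation. We show that hiding a difference between two graphs from the $j$-th output coordinate takes at least $\kappa_j$ relations. Hence at least one of the $d$ coordinates succeeds.

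**Standard activations and approximation.** When the number of nodes is bounded, the plain logistic activation achieves the same output dimension, at the price of wider hidden layers.

**Corollary 3.5.** *For every RPE $\psi$ and all $N,d\ge1$, there is a 2-EGN with logistic activation, depth $N+2$, width $O(d^2N^3)$ and output dimension $d$ that is equivalent to $\psi$ on all graphs with at most $N$ nodes and features in $\mathbb R^d$.*

Since Theorem 3.4 has no exceptional inputs, it also gives uniform approximation, by the usual Stone–Weierstrass argument (see Azizian and Lelarge, 2021).

**Corollary 3.6.** *Let $\phi$ be as in Theorem 3.4. Fix $n$ and a compact set $C\subset\mathbb R^d$. Let $F$ be a real function of $n$-node graphs with features in $C$ that is continuous in the features and agrees on $\psi$-WL indistinguishable graphs. Then $F$ is a uniform limit of functions*
$$(G,X)\mapsto q\Big(\frac1n\sum_vf\big(X(v),\phi_{G,X}(v)\big)\Big)$$
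*with $f$ and $q$ polynomial maps.*

For example, $F$ can be a coordinate of the mean-pooled output of a $\psi$-RPE-GT. The same $\phi$ serves for every $F$, $n$, $C$ and accuracy.

**Scope of the results.** Our statements concern exact real arithmetic, and we give no bound on numerical precision. They compare whole graphs: a single token need not determine the WL color of its node. For countably many possible features, the constant width in Theorem 3.4 parallels Amir et al. (2023) and Bravo et al. (2024). The counting argument is what extends it to all real features.

## 4. Lower Bounds for Maps from RPEs to APEs

We now show that the parameters of Theorem 3.4 cannot be substantially improved. The proofs are in Appendix B.

### 4.1. Dimension and Width

An RPE $\psi$ ***detects edges in trees*** if $\psi_G(u,v)\ne\psi_G(u,w)$ whenever $G$ is a tree, $v$ is adjacent to $u$, and $w\ne u$ is not adjacent to $u$. The adjacency matrix, the Laplacian and the shortest-path distance have this property. So does the resistance distance, which equals the shortest-path distance on trees, and so does any stack that contains one of these.

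**Theorem 4.1.** *Suppose that $\psi$ detects edges in trees. Let $\phi$ be a feature-aware APE of dimension $l<d$ for features in $\mathbb R^d$. Then there are two featured trees with at most $8d$ nodes that have the same tokens and are distinguished by one round of $\psi$-WL.*

Combining this with Theorem 3.4 determines the optimal dimension.

**Corollary 4.2.** *If $\psi$ detects edges in trees, then the least dimension of a feature-aware APE equivalent to $\psi$ is exactly $d$. Moreover, a 2-EGN with continuous activation that is at least as strong as $\psi$ on graphs with at most $8d$ nodes has width at least $d/3$, provided it has a hidden layer.*

### 4.2. Depth

The depth in Theorem 3.4 grows with $n$, and this is necessary even without features. The next proposition combines the bound of Krebs and Verbitsky (2015) with the standard simulation of 2-EGNs by color refinement (Chen et al., 2020). Gai et al. (2025) prove a related linear bound for spectral encodings.

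**Proposition 4.3.** *Let $\psi=(I,A)$ be the stack of the identity and adjacency matrices. A 2-EGN that is at least as strong as $\psi$ on unfeatured $n$-node graphs has depth at least $(1-o(1))n$, regardless of its width and activation.*

So no 2-EGN of fixed depth can be universal. Of the two obstacles named in Remark 3.11 of Black et al., unbounded width can be avoided and unbounded depth cannot.

## 5. Conclusion and Open Questions

An RPE can be replaced, on all graphs and with no change in distinguishing power, by a node encoding of the same dimension as the features. For the usual RPEs no smaller dimension works. We do not know whether a prescribed activation, such as the logistic function or GELU, can achieve a hidden width independent of $n$ for real features. It would also be useful to know how the optimal dimension changes when the tokens of distinguishable graphs must be quantitatively far apart.

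## References

- T. Amir, S. Gortler, I. Avni, R. Ravina, N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. NeurIPS, 2023.
- W. Azizian, M. Lelarge. Expressive power of invariant and equivariant graph neural networks. ICLR, 2021.
- M. Black, Z. Wan, G. Mishne, A. Nayyeri, Y. Wang. Comparing graph transformers via positional encodings. ICML, 2024. arXiv:2402.14202.
- P. Blagojević, G. Ziegler. Convex equipartitions via equivariant obstruction theory. Israel J. Math., 2014.
- C. Bravo, A. Kozachinskiy, C. Rojas. On dimensionality of feature vectors in MPNNs. arXiv:2402.03966, 2024.
- Z. Chen, L. Chen, S. Villar, J. Bruna. Can graph neural networks count substructures? NeurIPS, 2020.
- N. Dym, S. Gortler. Low-dimensional invariant embeddings for universal geometric learning. Found. Comput. Math., 2025.
- J. Gai, Y. Du, B. Zhang, H. Maron, L. Wang. Homomorphism expressivity of spectral invariant graph neural networks. ICLR, 2025.
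- M. Gromov. Isoperimetry of waists and concentration of maps. Geom. Funct. Anal., 2003.
- Y. Huang et al. On the stability of expressive positional encodings for graphs. ICLR, 2024.
- N. Immerman, E. Lander. Describing graphs: a first-order approach to graph canonization. In *Complexity Theory Retrospective*, 1990.
- C. Joshi, C. Bodnar, S. Mathis, T. Cohen, P. Liò. On the expressive power of geometric graph neural networks. ICML, 2023.
- R. Karasev, A. Hubard, B. Aronov. Convex equipartitions: the spicy chicken theorem. Geom. Dedicata, 2014.
- S. Khalife, A. Basu. On the power of graph neural networks and the role of the activation function. Preprint, 2023.
- P. Koiran. The theory of Liouville functions. J. Symbolic Logic, 2003.
- D. Kojelis, C. Lutz. Constant-depth rational-weight GNNs and their connection to Schanuel's conjecture. arXiv:2610.16993, 2026.
- A. Krebs, O. Verbitsky. Universal covers, color refinement, and two-variable counting logic: lower bounds for the depth. LICS, 2015.
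- D. Lim et al. Sign and basis invariant networks for spectral graph representation learning. ICLR, 2023.
- H. Maron, H. Ben-Hamu, N. Shamir, Y. Lipman. Invariant and equivariant graph networks. ICLR, 2019a.
- H. Maron, H. Ben-Hamu, H. Serviansky, Y. Lipman. Provably powerful graph networks. NeurIPS, 2019b.
- E. Rosenbluth, M. Grohe. Repetition makes perfect: recurrent graph neural networks match message-passing limit. arXiv:2505.00291, 2025.
- Y. Sverdlov, Y. Davidson, N. Dym, T. Amir. FSW-GNN: a bi-Lipschitz WL-equivalent graph neural network. arXiv:2410.09118, 2024.
- A. Syed, A. Nambiar, J. Siegel. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377, 2026.
- A. Wilkie. Liouville functions. In *Logic Colloquium 2000*, 2005.
- B. Zhang, S. Luo, L. Wang, D. He. Rethinking the expressive power of GNNs via graph biconnectivity. ICLR, 2023.
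- B. Zilber. A theory of a generic function with derivations. In *Logic and Algebra*, Contemp. Math., 2002.

## A. Details from Section 3

### A.1. Generic Activations: Proof of Lemma 3.2

On the strip $|\operatorname{Im}z|<\pi/2$ we have $|1+re^{-z}|\ge1$. The series therefore converges uniformly there, and $\sigma_\theta$ is analytic. If $\theta_1>0$, then $\sigma_\theta$ and all its partial sums are strictly increasing on $\mathbb R$ with values in $(0,1)$.

Fix $m\ge1$, and let $U\subset\mathbb R^m$ be the open set of tuples with distinct entries. Suppose that (1) fails for $Z=\{z_1,\dots,z_m\}$. The polynomials over $\mathbb F$ that vanish at
$$(z_1,\dots,z_m,\sigma_\theta(z_1),\dots,\sigma_\theta(z_m)) \tag{3}$$
then define a real algebraic set $Y\subset\mathbb R^{2m}$ of dimension less than $m$. Only countably many algebraic sets are defined over $\mathbb F$. So it suffices to fix such a $Y$ and show that, almost surely, no $z\in U$ puts the point (3) in $Y$. The bad event is measurable, because it is the projection of a countable union of compact sets.

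Fix all $\theta_r$ with $r>m$. Let $\Psi:U\times\mathbb R^m\to U\times\mathbb R^m$ send $(z,\theta_1,\dots,\theta_m)$ to the point (3). For fixed $z$, this map is affine in $(\theta_1,\dots,\theta_m)$, with matrix
$$\Big(\frac{e^{z_i}}{e^{z_i}+r}\Big)_{1\le i,r\le m}.$$
This is a Cauchy matrix with rescaled rows, so it is invertible. Hence $\Psi$ is a diffeomorphism.

The set $Y$ is a finite union of smooth manifolds of dimension less than $m$, and thus so is $\Psi^{-1}(Y)$. Its projection to the coordinates $(\theta_1,\dots,\theta_m)$ has measure zero. By Fubini's theorem the bad event has probability zero. Taking the union over $m$ proves genericity.

For sets of size $m$, the argument varied only the first $m$ coefficients. It therefore applies to every partial sum with at least $m$ terms, which proves the last claim. ∎

### A.2. Equivalence of $g_T$ and $\psi$-WL: Proof of Lemma 3.3

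Let $(G,X_G)$ and $(H,X_H)$ be the two graphs. Either condition in the lemma implies that they have the same multiset of features, so we assume this. In particular, they have the same number $n\le T-1$ of nodes and the same mean feature.

Write $V=V_G\sqcup V_H$, and regard $X$, $y_{t,j}$, $h_{t,j}$ and $\chi^{(t)}$ as functions on $V$. The two arguments of $\psi$ or $\alpha_t$ always lie in the same graph. Since $\sigma$ is injective, we have the following.

> $(*)$ For each $t$, $\alpha_t(u,v)$ is an injective function of $\psi(u,v)$, and $y_{t,j}(u)$ is an injective function of $X(u)_j$. These functions are the same for both graphs.

By $(*)$, (2) and induction on $t$, the equality $\chi^{(t)}(u)=\chi^{(t)}(u')$ implies $X(u)=X(u')$ and $h_{t,j}(u)=h_{t,j}(u')$ for all $j$. So $\psi$-WL indistinguishable graphs have the same tokens.

For the rest of the proof, assume that the tokens agree. Fix a bijection $\pi:V_G\to V_H$ that preserves $X$ and every $h_{T,j}$. Let $\kappa_j$ be the number of distinct values of $X(\cdot)_j$.

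**Formal values.** Let $\mathbb F[\mathbb R]$ be the space of finite formal $\mathbb F$-linear combinations of symbols $[z]$, $z\in\mathbb R$, with the product $[z][z']=[z+z']$. This ring has no zero divisors, as one sees by looking at the largest symbol in each factor.

Let $Z$ be the set of all numbers to which $\sigma$ is applied in layers $0,\dots,T$, on either graph. Let $W$ be the span of the symbols $[z]$ with $z\in Z$. Define the $\mathbb F$-linear map
$$\operatorname{ev}:W\to\mathbb R,\qquad [z]\mapsto\sigma(z).$$
Its kernel $R$ is the space of ***relations***. All dimensions and ranks below are over $\mathbb F$.

**Lemma A.1.** $\dim R\le\sum_{j=1}^d(\kappa_j-1)$.

*Proof.* Let $\mathbb F_0$ be the field generated over $\mathbb F$ by the centered feature coordinates that appear in layer $0$. The $j$-th centered coordinate takes the same $\kappa_j$ values in both graphs. Its sum over $V_G$ is zero, so these values satisfy a linear equation with positive integer coefficients. Hence $\operatorname{trdeg}_{\mathbb F}\mathbb F_0\le\sum_j(\kappa_j-1)$.

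The arguments of $\sigma$ in layer $0$ lie in $\mathbb F_0$. All later arguments are $\mathbb F$-affine combinations of elements of $\sigma(Z)$. So $Z\cup\sigma(Z)$ lies in the field generated over $\mathbb F_0$ by a basis of $\operatorname{ev}(W)$. Such a basis has $|Z|-\dim R$ elements. Inequality (1) gives
$$|Z|\le\sum_j(\kappa_j-1)+|Z|-\dim R.\qquad ∎$$

For $t\ge1$, define $\hat\alpha_t(u,v)$, $\hat y_{t,j}(u)$ and $\hat h_{t,j}(u)$ in $W$ by replacing each displayed term $\sigma(z)$ in (2) by $[z]$. The arguments $z$ remain real numbers. Applying $\operatorname{ev}$ removes the hat.

Every argument in (2) with bias $b$ lies in $[b,b+2)$, and the biases are distinct even integers. So different channels of the layers $t\ge1$ use disjoint sets of symbols. We use the following coordinate subspaces of $W$, whose sum is direct:

- $W^\alpha_t$ is spanned by the symbols of the channel with bias $b_t$;
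- $W^y_t$ is spanned by the symbols of the channels with biases $b_{t,j,5}$, $1\le j\le d$;
- $W^h_{t,j}$ is spanned by the symbols of the channels with biases $b_{t,j,1},\dots,b_{t,j,4}$.

An element of $W^h_{t,j}$ splits uniquely into four ***parts***, one for each of these biases.

**Counting collisions.** For $1\le t\le T$, put $c_{t,j}=\dim(R\cap W^h_{t,j})$. We also need to count two kinds of coincidence between arguments of $\sigma$. We say that $(t,j)$ has

- a ***pair coincidence*** if $\alpha_t(u,v)+h_{t,j}(v)=\alpha_t(u',v')+h_{t,j}(v')$ for some pairs with $h_{t,j}(v)\ne h_{t,j}(v')$;
- a ***feature coincidence*** if $(My_t(u))_j=(My_t(u'))_j$ for some $u,u'\in V$ with $X(u)\ne X(u')$.

Put $e_{t,j}=1$ if $(t,j)$ has a coincidence of either kind, and $e_{t,j}=0$ otherwise.

**Lemma A.2.** $\sum_{t,j}(c_{t,j}+e_{t,j})\le\dim R$.

*Proof.* For each $(t,j)$ with $e_{t,j}=1$, select one coincidence. If it is a pair coincidence, set
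$$\rho_{t,j}=\hat\alpha_t(u,v)-\hat\alpha_t(u',v')+\hat h_{t,j}(v)-\hat h_{t,j}(v')\ \in\ W_t^\alpha\oplus W^h_{t,j}.$$
If it is a feature coincidence, set
$$\rho_{t,j}=\sum_{i=1}^dM_{ji}\big(\hat y_{t,i}(u)-\hat y_{t,i}(u')\big)\ \in\ W^y_t.$$
In both cases $\rho_{t,j}\in R$. Suppose that
$$\sum_{t,j}r_{t,j}+\sum_{(t,j):\,e_{t,j}=1}\lambda_{t,j}\rho_{t,j}=0,\qquad r_{t,j}\in R\cap W^h_{t,j},\quad\lambda_{t,j}\in\mathbb F.$$
It suffices to show that all $r_{t,j}$ and $\lambda_{t,j}$ vanish.

If a pair coincidence was selected at $(t,j)$, project the equation to $W^h_{t,j}$ and apply $\operatorname{ev}$. This gives $\lambda_{t,j}\big(h_{t,j}(v)-h_{t,j}(v')\big)=0$, so $\lambda_{t,j}=0$. Projecting again to each $W^h_{t,j}$ now shows that every $r_{t,j}$ is zero. For each $t$, we are left with $\sum_j\lambda_{t,j}\rho_{t,j}=0$, where the sum runs over the selected feature coincidences.

Suppose that some $\lambda_{t,j}$ in this sum is nonzero. Then $\rho_{t,j}$ lies in the span $U\subset R$ of the other vectors $\rho_{t,j'}$ in the sum. Those vectors have coordinates in the field $\mathbb K$ generated over $\mathbb Q$ by the entries of $M$ outside row $j$. So $U$ is the common kernel of a family of linear forms on $W$ with coefficients in $\mathbb K$.

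Let $f$ be one of these forms. Let $u,u'$ be the nodes selected at $(t,j)$, and put $\delta_i=\hat y_{t,i}(u)-\hat y_{t,i}(u')$. Then
$$0=f(\rho_{t,j})=\sum_iM_{ji}f(\delta_i).$$
Each $f(\delta_i)$ lies in $\mathbb K$, because $\delta_i$ has integer coordinates. The numbers $M_{j1},\dots,M_{jd}$ are linearly independent over $\mathbb K$, so $f(\delta_i)=0$ for all $i$. Hence every $\delta_i$ lies in $U\subset R$. This means $y_t(u)=y_t(u')$, so $X(u)=X(u')$ by $(*)$, a contradiction. ∎

By Lemmas A.1 and A.2, there is an index $j$ with
$$\sum_{t=1}^T(c_{t,j}+e_{t,j})\le\kappa_j-1. \tag{4}$$
Fix this $j$, and write $h_t,\hat h_t,c_t,e_t,\kappa$ for $h_{t,j},\hat h_{t,j},c_{t,j},e_{t,j},\kappa_j$.

**A coordinate with few collisions.** We first show that agreement at the last layer forces agreement at every layer.

**Lemma A.3.** *For $0\le t\le T$, the multisets of values of $h_t$ on $V_G$ and on $V_H$ are equal.*

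*Proof.* Define linear maps from $\mathbb F^{V_G}$ to $\mathbb F[\mathbb R]$ by
$$\mathcal A_t(\lambda)=\sum_{u}\lambda_u\big([h_t(u)]-[h_t(\pi u)]\big),\qquad \mathcal B_t(\lambda)=\sum_u\lambda_u\big(\hat h_t(u)-\hat h_t(\pi u)\big),$$
for $1\le t\le T$.

If $\mathcal A_t(\lambda)=0$, then applying the linear map $[z]\mapsto z$ gives $\sum_u\lambda_u(h_t(u)-h_t(\pi u))=0$. So $\mathcal B_t$ maps $\ker\mathcal A_t$ into $R\cap W^h_{t,j}$, and
$$\operatorname{rank}\mathcal B_t\le\operatorname{rank}\mathcal A_t+c_t.$$
For $t<T$, the first part of $\mathcal B_{t+1}(\lambda)$ is $\frac14[b_{t+1,j,1}]\,\mathcal A_t(\lambda)$. Hence $\operatorname{rank}\mathcal A_t\le\operatorname{rank}\mathcal B_{t+1}$. The choice of $\pi$ gives $\mathcal A_T=0$. Downward induction and (4) now yield
$$\operatorname{rank}\mathcal B_t\le c_t+\dots+c_T\le\kappa-1\qquad(1\le t\le T). \tag{5}$$

For $0\le t<T$, put $\nu_t=\sum_{v\in V_G}[h_t(v)]-\sum_{v\in V_H}[h_t(v)]$. Since $y_{t,j}(\pi u)=y_{t,j}(u)$, the fourth part of $\mathcal B_{t+1}(\lambda)$ is
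$$\frac1{4n}\,[b_{t+1,j,4}]\cdot\nu_t\cdot\sum_u\lambda_u[y_{t,j}(u)].$$
By $(*)$, the last factor ranges over a space of dimension $\kappa$. If $\nu_t\ne0$, then multiplication by $[b_{t+1,j,4}]\nu_t$ is injective, so $\operatorname{rank}\mathcal B_{t+1}\ge\kappa$. This contradicts (5). Hence $\nu_t=0$ for $t<T$. The case $t=T$ holds by the choice of $\pi$. ∎

Next we find a layer at which the refinement has stabilized.

**Lemma A.4.** *There is $t\in\{1,\dots,n\}$ such that $e_t=0$ and, for all $u,u'\in V$,*
$$h_t(u)=h_t(u')\implies\hat h_{t+1}(u)=\hat h_{t+1}(u'). \tag{6}$$

*Proof.* Let $p_t$ be the number of distinct values of $h_t$ on $V$. Lemma A.3 gives $p_t\le n$. Let $S_t$ be the span of the vectors $\hat h_t(u)$, $u\in V$, and let $s_t=\dim S_t$. We use three estimates.

1. We have $s_t\le p_t+c_t$. Indeed, $h_t(u)=h_t(u')$ implies $\hat h_t(u)-\hat h_t(u')\in R\cap W^h_{t,j}$.
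2. We have $s_1\ge\kappa$. Indeed, $h_0=0$, so the fourth part of $\hat h_1(u)$ is $\frac14[b_{1,j,4}+y_{0,j}(u)]$.
3. We have $s_{t+1}\ge p_t$, and the inequality is strict if (6) fails. Indeed, the projection of $S_{t+1}$ to the first part has rank $p_t$. A pair violating (6) gives a nonzero vector $\hat h_{t+1}(u)-\hat h_{t+1}(u')$ in its kernel.

Suppose that the lemma is false. Then for each $t\in\{1,\dots,n\}$, estimates 3 and 1 give
$$s_{t+1}\ge p_t+1-e_t\ge s_t+1-c_t-e_t.$$
Summing over $t$, and using $n+1\le T$ and (4), we obtain
$$n\ge p_{n+1}\ge s_{n+1}-c_{n+1}\ge\kappa+n-(\kappa-1)=n+1,$$
a contradiction. ∎

**End of the proof.** Take $t$ from Lemma A.4, and suppose that $h_t(u)=h_t(u')$. We compare the parts of the equal vectors $\hat h_{t+1}(u)$ and $\hat h_{t+1}(u')$.

The second parts give $(My_t(u))_j=(My_t(u'))_j$. There is no feature coincidence, so $X(u)=X(u')$.

The third parts give a bijection $v\mapsto v'$, from the graph containing $u$ to the graph containing $u'$, with
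$$\alpha_t(u,v)+h_t(v)=\alpha_t(u',v')+h_t(v').$$
There is no pair coincidence, so $h_t(v)=h_t(v')$. Then $\alpha_t(u,v)=\alpha_t(u',v')$, and $(*)$ gives $\psi(u,v)=\psi(u',v')$.

It follows by induction on $s$ that, for all $u,u'\in V$, the equality $h_t(u)=h_t(u')$ implies $\chi^{(s)}(u)=\chi^{(s)}(u')$. The second parts give the base case, and the third parts give the inductive step. So every $\chi^{(s)}$ is a function of $h_t$ on $V$. By Lemma A.3, the two graphs have the same multiset of colors $\chi^{(s)}$ for every $s$. ∎

### A.3. Mapping RPEs to APEs: Proofs of Theorem 3.4 and Its Corollaries

*Proof of Theorem 3.4.* The vector $a$ has to avoid countably many hyperplanes, and $M$ has to avoid countably many algebraic hypersurfaces. So both exist. The field $\mathbb F$ is countable, and Lemma 3.2 supplies $\sigma$. None of these choices depends on $n$.

Graphs with different numbers of nodes are distinguished both by their tokens and by $\psi$-WL. For two graphs with $n$ nodes, apply Lemma 3.3 with $T=n+1$. The statement about transformers follows from Fact 2.2. ∎

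*Proof of Corollary 3.5.* Take $T=N+1$. The proof of Lemma 3.3 uses that $\sigma$ is an injection into $(0,1)$. It uses (1) only in Lemma A.1, for a set $Z$ of size at most $m=2N^2(5d+1)(N+2)$. By Lemma 3.2, we may therefore take $\sigma$ to be the sum of the first $m$ terms of $\sigma_\theta$.

The $r$-th term is $\theta_r$ times the logistic function evaluated at $z-\log r$. Replace each channel by $m$ logistic channels, and absorb their weighted sum into the next affine map. The resulting network has width $(5d+1)m=O(d^2N^3)$ and the same depth and output. ∎

*Proof of Corollary 3.6.* The inputs on the node set $\{1,\dots,n\}$ form a finite disjoint union of copies of $C^n$, which is compact. The displayed functions form an algebra of continuous functions on this space that contains the constants. By the Stone–Weierstrass theorem, its closure contains every continuous function that agrees on each pair of inputs that the algebra does not separate.

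Polynomial moments determine a finite multiset of given size, so such a pair has the same tokens. By Theorem 3.4 it is $\psi$-WL indistinguishable, and hence $F$ agrees on it. ∎

## B. Details from Section 4

### B.1. Dimension: Proof of Theorem 4.1

**Background.** Cohomology is taken with coefficients in $\mathbb Z/2$. We use four standard facts about the Stiefel–Whitney classes $w_i$ of a real vector bundle $\eta$ of rank $r$.

- If $w_r(\eta)\ne0$, every continuous section of $\eta$ has a zero. On a closed $r$-manifold, $w_r(\eta)$ evaluates to the parity of the number of zeros of a transversal section.
- The top class of a direct sum is the product of the top classes.
- For a line bundle $L$, we have $w_r(\eta\otimes L)=\sum_iw_i(\eta)\,w_1(L)^{r-i}$.
- The cohomology of the projective bundle of $\eta$ is free over that of the base, with basis $1,\beta,\dots,\beta^{r-1}$. Here $\beta$ is the first class of the tautological line bundle (Leray–Hirsch).

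Let $\mathrm{Conf}$ be the space of tuples $z=(z_1,\dots,z_m)$ of distinct points of $\mathbb R^d$. The symmetric group $\mathfrak S_m$ acts freely on it. Let $B$ be the quotient, and let $\xi$ be the bundle over $B$ associated with the permutation representation $\mathbb R^m$. It is the sum of a trivial line bundle and the bundle $\bar\xi$ of vectors with coordinate sum zero. In particular, $w_m(\xi)=0$.

The next lemma is known from the theory of convex equipartitions (Gromov, 2003; Karasev et al., 2014; see also Blagojević and Ziegler, 2014). We recall its proof.

**Lemma B.1.** *If $d\ge2$ and $m\ge2$ is a power of two, then $w_{m-1}(\xi)^{d-1}\ne0$.*

*Proof.* This class is the top class of $\bar\xi^{\oplus(d-1)}$. Identify $1,\dots,m$ with the leaves of a complete binary tree. For an internal node $\nu$ at depth $h$, let $f_\nu\in\mathbb R^m$ equal $3^{-h}$ on the leaves below its left child, $-3^{-h}$ on those below its right child, and $0$ elsewhere. These $m-1$ vectors form an orthogonal basis of the sum-zero subspace.

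Given unit vectors $u_\nu\in S^{d-1}$, put $z_i=\sum_\nu f_\nu(i)u_\nu$. If distinct leaves $i,i'$ have their lowest common ancestor at depth $h$, then
$$|z_i-z_{i'}|\ge2\cdot3^{-h}-2\sum_{r>h}3^{-r}>0.$$
So we obtain a copy $N\subset\mathrm{Conf}$ of $(S^{d-1})^{m-1}$. The automorphism group $\Gamma$ of the tree has order $2^{m-1}$ and permutes the $f_\nu$ up to sign. It therefore preserves $N$, and it acts freely. Thus $N/\Gamma$ is a closed manifold of dimension $(m-1)(d-1)$ with a natural map to $B$.

Deleting the first coordinate of every $z_i$ defines a section of the pullback of $\bar\xi^{\oplus(d-1)}$ to $N/\Gamma$. In the basis $(f_\nu)$, this section deletes the first coordinate of every $u_\nu$. It vanishes exactly when every $u_\nu$ equals $\pm(1,0,\dots,0)$, and it does so transversally. These $2^{m-1}$ points form a single $\Gamma$-orbit. So the section has one zero, and the pulled-back class is nonzero. ∎

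**The trees.** Let $m$ be the least power of two with $m\ge2d$. Then $m<4d$. Take $2m+2\le8d$ nodes: two centers $p^+,p^-$, and leaves $i^+,i^-$ for $1\le i\le m$. The centers are adjacent in both trees. In $G$, the leaf $i^\pm$ is attached to $p^\pm$. In $H$, it is attached to $p^\mp$.

Two involutions are isomorphisms from $G$ to $H$, and from $H$ to $G$. One swaps the two centers, and the other swaps $i^+$ and $i^-$ for all $i$. Permuting the indices $i$ gives automorphisms of both trees.

**The features.** Let $z\in\mathrm{Conf}$, let $v=(v_1,\dots,v_m)\in S^{md-1}\subset(\mathbb R^d)^m$, and let $s\in S^{d-1}$. Put $\delta(z)=\frac13\min_{i\ne i'}|z_i-z_{i'}|$. Give both trees the features
$$X(i^\pm)=z_i\pm\delta(z)v_i,\qquad X(p^\pm)=\pm\Big(1+\delta(z)+\max_i|z_i|\Big)s.$$

For every $(z,v,s)$, one round of $\psi$-WL distinguishes $(G,X)$ from $(H,X)$. To see this, choose $i$ with $v_i\ne0$. Then $i^+$ is the only node with feature $X(i^+)$, and $p^+$ is the only node with feature $X(p^+)$. So the multiset of colors $\chi^{(1)}$ determines the value of $\psi$ at $(p^+,i^+)$. Since $\psi$ detects edges in trees,
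$$\psi_H(p^+,i^+)=\psi_G(p^+,i^-)\ne\psi_G(p^+,i^+).$$

It remains to find $(z,v,s)$ for which
$$\Delta_X=\phi_{G,X}-\phi_{H,X}$$
vanishes at every node. If $d=1$, then $l=0$ and there is nothing to prove. So let $d\ge2$. After padding $\phi$ with zeros, we may assume that $l=d-1$.

**The symmetries.** Definition 2.1 gives $\Delta_{X\circ\tau}=\Delta_X\circ\tau$ when $\tau$ permutes the indices. It gives $\Delta_{X\circ\tau}=-\Delta_X\circ\tau$ when $\tau$ is one of the two involutions. Swapping the leaves corresponds to $v\mapsto-v$, and swapping the centers corresponds to $s\mapsto-s$. The components of $\Delta=\Delta_X$ therefore transform as follows.

| Component | Values in | Under $v\mapsto-v$ | Under $s\mapsto-s$ |
|---|---|---|---|
| $(\Delta(i^+)-\Delta(i^-))_i$ | $(\mathbb R^m)^l$ | even | odd |
| $(\Delta(i^+)+\Delta(i^-))_i$ | $(\mathbb R^m)^l$ | odd | odd |
| $\Delta(p^+)-\Delta(p^-)$ | $\mathbb R^l$ | odd | even |
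| $\Delta(p^+)+\Delta(p^-)$ | $\mathbb R^l$ | odd | odd |

The group $\mathfrak S_m$, acting simultaneously on $z$ and $v$, permutes the entries of the first two components and fixes the last two.

Let $E$ be the quotient of $\mathrm{Conf}\times S^{md-1}\times S^{d-1}$ by the free action of $\mathfrak S_m\times\mathbb Z/2\times\mathbb Z/2$. It is the projective bundle of the pullback of $\xi^{\oplus d}$ to $B\times\mathbb{RP}^{d-1}$. Let $L_v$ and $L_s$ be the line bundles on $E$ associated with the two sign changes, and put $\beta=w_1(L_v)$ and $\gamma=w_1(L_s)$. The bundle $L_v$ is the tautological bundle of this projective bundle. By the table, $\Delta$ is a continuous section of
$$\eta=\Big((\xi\otimes L_s)\oplus(\xi\otimes L_v\otimes L_s)\oplus L_v\oplus(L_v\otimes L_s)\Big)^{\oplus l}.$$

**The obstruction.** Put $P(x)=\sum_{i=0}^mw_i(\xi)x^{m-i}$, a monic polynomial of degree $m$. The top class of $\eta$ is
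$$P(\gamma)^l\cdot P(\beta+\gamma)^l\,\beta^l\,(\beta+\gamma)^l. \tag{7}$$
By Leray–Hirsch, $H^*(E)$ is free with basis $1,\beta,\dots,\beta^{md-1}$ over the ring
$$\Lambda=H^*(B\times\mathbb{RP}^{d-1})=H^*(B)[\gamma]/(\gamma^d).$$
As a polynomial in $\beta$ over $\Lambda$, the class (7) is $P(\gamma)^l$ times a monic polynomial of degree
$$(m+2)(d-1)=md-m+2d-2\le md-2.$$
So (7) is nonzero as soon as $P(\gamma)^l\ne0$ in $\Lambda$.

Since $w_m(\xi)=0$, we can write $P(\gamma)=\gamma\,(w_{m-1}(\xi)+\gamma\,\omega)$ for some $\omega\in\Lambda$. Using $\gamma^d=0$, we get
$$P(\gamma)^{d-1}=\gamma^{d-1}\,w_{m-1}(\xi)^{d-1},$$
which is nonzero by Lemma B.1. Hence the section $\Delta$ has a zero. At that zero, $(G,X)$ and $(H,X)$ have the same tokens. ∎

### B.2. Width: Proof of Corollary 4.2

The first statement follows from Theorems 3.4 and 4.1.

For the second, suppose that the last hidden layer has $w$ channels. Assign to each node $u$ the diagonal entry, the row average and the column average of that layer at $u$. This is a feature-aware APE $\phi'$ of dimension $3w$. The output of the network at $u$ is an affine function of $\phi'(u)$ and of the average of $\phi'$ over all nodes. So graphs with the same tokens under $\phi'$ have the same tokens under the network. Hence $\phi'$ is at least as strong as $\psi$ on graphs with at most $8d$ nodes, and Theorem 4.1 gives $3w\ge d$. ∎

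### B.3. Depth: Proof of Proposition 4.3

Krebs and Verbitsky (2015) construct $n$-node graphs $G_n,H_n$ that can be distinguished in two-variable first-order logic with counting, but only by sentences of quantifier depth at least $(1-o(1))n$. Two graphs are distinguishable in this logic iff the ordinary WL test distinguishes them (Immerman and Lander, 1990). The colors of $\psi$-WL for $\psi=(I,A)$ determine the ordinary WL colors, so $\psi$-WL distinguishes $G_n$ from $H_n$.

By induction on $t$, each color $\chi^{(t)}$ is defined on $n$-node graphs by a formula of this logic with quantifier depth $t$. The inductive step counts the nodes with a given previous color and a given equality and adjacency relation to the free variable. One more quantifier counts the nodes of a given color. So the multisets of $\chi^{(t)}$ on $G_n$ and $H_n$ agree for all $t\le t_n$, where $t_n=(1-o(1))n$.

Consider a 2-EGN of depth $D$ with $D+1\le t_n$. It has $D+1$ affine maps. We claim that, after $r$ of them, the entry at $(u,v)$ is a function of
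$$\big(\psi(u,v),\chi^{(r)}(u),\chi^{(r)}(v)\big),$$
and that this function is the same for both graphs. The claim holds for $r=0$, and entrywise activations preserve it. Suppose that it holds for some $r\le D$, and consider the operations in the next affine map.

- The RPE $\psi$ is symmetric, is constant on the diagonal, and records whether $u=v$. So transposition and diagonal operations preserve the claim.
- The row and column averages at a node are determined by its color $\chi^{(r+1)}$.
- The global averages are determined by the multiset of colors $\chi^{(r+1)}$, which is the same for both graphs.

This proves the claim for $r+1$. In particular, the output at $u$ is a function of $\chi^{(D+1)}(u)$, so $G_n$ and $H_n$ have the same tokens. A 2-EGN that is at least as strong as $\psi$ must therefore have $D\ge t_n$. ∎
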